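\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\breg}{D_\phi}
\newcommand{\opt}{\operatorname{opt}}

\title{Approximate Bregman near neighbors in polylogarithmic time:\\ Beyond bounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known guarantees for \emph{approximate nearest-neighbor} (ANN) search under a \emph{Bregman divergence} depend on how far the divergence is from a squared metric. In $d$ dimensions they pay the $d$-th power, or worse, of a parameter that is infinite for the Kullback-Leibler and Itakura-Saito divergences on their natural domains. Abdullah, Moeller and Venkatasubramanian, whose parameter is the \emph{defectiveness} $\mu$, asked whether this dependence can be removed.

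We remove it for every decomposable Bregman divergence in fixed dimension. Our first algorithm assumes nothing about the domain, and finds a $(1+\eps)$-ANN in $O(\eps^{-d/2}\log^d n)$ time with $O(n\log^{d-1}n)$ space. Our second algorithm takes advantage of a bound on $\mu$ when there is one. It answers a query in $O(\log n+\eps^{-d/2}(\log\log\mu)^d)$ time with $O(n(\log\log\mu)^{d-1})$ space, or in $O(\log n+\eps^{-d/2}\log^\gamma\mu)$ time with $O(n)$ space for any fixed $\gamma>0$. In each case the factor $\eps^{-d/2}$ can be moved to the space, leaving $\log(1/\eps)$ in the query time. No hidden constant depends on the divergence.
\end{abstract}

\section{Introduction}

Histograms, probability vectors and spectra are often compared using the Kullback-Leibler (KL) or Itakura-Saito divergence. Both are Bregman divergences, and both are \emph{decomposable}: they are sums of one term per coordinate. Neither is symmetric or satisfies a triangle inequality, so the usual analysis of near-neighbor search does not apply to them.

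Abdullah, Moeller and Venkatasubramanian~\cite{amv} gave the first provable ANN bounds for decomposable Bregman divergences. They restrict the domain so that the square root of the divergence obeys a relaxed triangle inequality with parameter $\mu$, and their query time has a factor $\mu^{O(d)}$. To reach linear space they also need a bound $c_0^2$ on the ratio of second derivatives of the generator. Abdelkader, Arya, da Fonseca and Mount~\cite{aafm} later obtained logarithmic query time for \emph{$\tau$-admissible} divergences, with a factor $\tau^d$ in the space. These parameters grow without bound as probabilities are allowed to approach zero. The main open question of~\cite{amv} is whether there are bounds independent of $\mu$.

In this paper we give such bounds. We also show that when the parameters are finite, their cost is exponentially or doubly exponentially smaller than was known. Both statements use one parameter $\kappa\in[4,\infty]$ (Definition~\ref{def:kappa}). The value $\kappa=\infty$ is always allowed. So are suitable values $O(\mu^2)$, $O(c_0^2)$ and $2^{O(\tau)}$ (Lemma~\ref{lem:kappa}).

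\begin{theorem}\label{thm:main}
Fix $d\ge2$. Let $P$ be a set of $n\ge2$ points in the domain of a decomposable Bregman divergence in $\reals^d$, with the query in either argument. Let $0<\eps\le1/2$ and $1\le s\le\eps^{-d/2}$, and put
\[
N=\min\{n,\lceil\log\kappa\rceil\},\qquad T=\log\frac1\eps+\frac{\eps^{-d/2}}{s}.
\]
Then $(1+\eps)$-ANN queries can be answered deterministically
\begin{enumerate}
\item[(a)] in $O(\log n+T\log^dN)$ time with $O(sn\log^{d-1}N)$ space, or
\item[(b)] in $O(\log n+TN^\gamma)$ time with $O(sn)$ space, for any fixed $\gamma>0$.
\end{enumerate}
The same holds for the symmetrized divergence with $\eps^{-d}$ in place of $\eps^{-d/2}$. The constants depend only on $d$ and $\gamma$.
\end{theorem}

Table~\ref{tab} compares some instances with earlier bounds. For constant $\kappa$ the theorem gives the tradeoff that Arya, da Fonseca and Mount~\cite{afm-member} proved for the Euclidean distance. For the KL-divergence on $[\beta,1]^d$, where $c_0=\beta^{-1/2}$, the quantity $\log N$ is only $O(\log\log\log(1/\beta))$.

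\begin{table}[ht]
\centering
\begin{tabular}{l|c|l|l}
Reference & Needs & Space & Query time\\ \hline
\cite{amv} & $\mu$ & $n\log^{d-1}n$ & $\mu^{O(d)}\eps^{-2d}\log^{3d}n$\\
Theorem~\ref{thm:main}(a) & nothing & $n\log^{d-1}n$ & $\eps^{-d/2}\log^dn$\\
Theorem~\ref{thm:main}(a) & nothing & $n\eps^{-d/2}\log^{d-1}n$ & $\log^dn\,\log(1/\eps)$\\ \hline
\cite{amv} & $\mu,c_0$ & $n$ & $(\mu c_0)^{O(d)}(\log n+\eps^{-d})$\\
Theorem~\ref{thm:main}(b) & $\mu$ & $n$ & $\log n+\eps^{-d/2}\log^\gamma\mu$\\ \hline
\cite{aafm} & $\tau$ & $n\eps^{-d/2}\,\tau^d\log(1/\eps)$ & $\log(n/\eps)+\log\tau$\\
Theorem~\ref{thm:main}(a) & $\tau$ & $n\eps^{-d/2}\log^{d-1}\tau$ & $\log n+\log^d\tau\,\log(1/\eps)$
\end{tabular}
\caption{Asymptotic bounds for asymmetric decomposable Bregman divergences. The result of~\cite{aafm} also covers non-decomposable divergences, and its query time has a lower power of $\log\tau$.}
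\label{tab}
\end{table}

\subsection{Overview of Techniques}

As in~\cite{amv}, a query first estimates the nearest-neighbor distance $r^*$ and then refines the estimate. A quadtree refines it by cutting space into cells so small that any point of a cell can stand for the others. The number of such cells is where $\mu^d$ comes from. We use large cells instead, and let convexity do the refinement.

\paragraph{Boxes and extreme points.}
Under a decomposable divergence, the ball of radius $r$ lies in an axis-parallel box, which in turn lies in the ball of radius $dr$. So orthogonal range searching estimates $r^*$ within a factor $d$. It also splits the relevant points into a few canonical sets on which the divergence is $O(r^*)$. After lifting, the divergence is an affine function, and each canonical set has width $O(r^*)$ in the query direction. One approximate extreme-point query per set finishes the search. This short argument already removes $\mu$ (Sections~\ref{sec:rough} and~\ref{sec:fine}).

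\paragraph{A hierarchy that needs only monotonicity.}
Reaching $O(\log n)$ time and linear space takes more work. On each axis we greedily merge intervals and color the merges with three colors. This gives $3^d$ trees of linear size that play the role of shifted quadtrees, for an arbitrary decomposable divergence (Section~\ref{sec:cover}).

\paragraph{Logarithmically many pieces.}
On an interval that is short for the divergence, the distance to any query is close to a nonnegative affine function. Such a function changes by a large factor only near the ends of the interval. Hence $O(\log\kappa)$ geometrically shrinking pieces serve all queries at once. In effect, range searching on $n$ points becomes range searching on a grid of side $O(\log\kappa)$ (Section~\ref{sec:log}).

\section{Related Work}

Exact Bregman nearest neighbors can be found by lifting, as in the Bregman Voronoi diagrams of Boissonnat, Nielsen and Nock~\cite{bnn}, but these diagrams can have size $n^{\lceil d/2\rceil}$. Cayton's ball trees~\cite{cayton} and the kd-trees of Pham and Wagner~\cite{pw} are correct without a bounded domain and fast in experiments, but come with no sublinear query bound. Pham and Wagner also exploit the fit between decomposable divergences and axis-parallel boxes. The worst-case bounds closest to ours are those of~\cite{amv,aafm}. Abdullah and Venkatasubramanian~\cite{av} proved cell-probe lower bounds that grow with the asymmetry of the divergence. These need dimension at least logarithmic in $n$, so they do not conflict with Theorem~\ref{thm:main}.

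Several of our tools are borrowed. Storing coresets in a range tree goes back to Nekrich and Smid~\cite{ns}. The exponent $d/2$ comes entirely from the convex approximation structures of~\cite{afm-member,afm-kernel,afm-width,aafm}. Finding a rough neighbor as a predecessor or successor in a few quadtree orders is Chan's method for Euclidean space~\cite{chan}. We have no translations with which to shift a quadtree, and use a coloring theorem of Asinowski et al.~\cite{color} in their place. The shrinking pieces are the classical Whitney decomposition of an interval.

\section{Definitions}

Let $M=\prod_{i=1}^dM_i$ be a product of intervals, possibly unbounded, containing all data and queries. Let $\phi(x)=\sum_i\phi_i(x_i)$, with each $\phi_i$ differentiable and strictly convex on $M_i$. The Bregman divergence of $\phi$ is
\[
\breg(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle .
\]
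We treat three distances together: $D(p,q)$ stands for $\breg(p,q)$, for $\breg(q,p)$, or for their average, the \emph{symmetrized} divergence. In each case $D(p,q)=\sum_iD_i(p_i,q_i)$.

The points of $P$ are called \emph{sites}. For a query $q$ and $S\subseteq P$, write $\opt(S)=\min_{p\in S}D(p,q)$. Let $r^*=\opt(P)$, and let $p^*$ be a site attaining it. A $(1+\eps)$-ANN is a site $p$ with $D(p,q)\le(1+\eps)r^*$. We also put
\[
I_i(q,r)=\{x\in M_i: D_i(x,q_i)\le r\},\qquad B(q,r)=\prod_iI_i(q,r).
\]

\begin{defn}\label{def:kappa}
The \emph{length} of the interval with endpoints $x,y\in M_i$ is $\Delta_i(x,y)=\min\{D_i(x,y),D_i(y,x)\}$. We let $\kappa\in[4,\infty]$ be any given number such that
\begin{equation}\label{eq:kappa}
D_i(x,z)\le\kappa\,\bigl(D_i(y,z)+\Delta_i(x,y)\bigr)\qquad\text{for all $i$ and all }x,y,z\in M_i .
\end{equation}
The choice $\kappa=\infty$ imposes no condition. We write $h=\lceil\log\kappa\rceil$, so that $N=\min\{n,h\}$.
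\end{defn}

\paragraph{Notation and computation model.}
Logarithms are to base $2$. We use a real RAM with the usual operations on $O(\log n)$-bit indices, and evaluate $\phi_i$ and $\phi_i'$ at unit cost. We never invert these functions, so no numerical bisection is needed.

Let $e=d$ for the two asymmetric distances and $e=2d$ for the symmetrized one. Put
\[
k=\eps^{-e/2},\qquad b=\lceil k/s\rceil,\qquad \eta=\eps/(288d^2).
\]
Then $k/b\le s$ and $b+\log(1/\eta)=O(T)$. To prove both parts of Theorem~\ref{thm:main} together, we set
\[
(\Lambda,Q)=(\log^{d-1}N,\ \log^dN)\ \text{ in part (a)},\qquad(\Lambda,Q)=(1,\ N^\gamma)\ \text{ in part (b)}.
\]
In both parts $\log^dN=O(Q)$. Our goal is space $O(sn\Lambda)$ and query time $O(\log n+QT)$.

\section{Properties of Bregman Divergences}\label{sec:prop}

We drop the index $i$ when working on one axis. The first property is monotonicity, which is also used in~\cite{amv}.

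\begin{lemma}\label{lem:mono}
If $y$ lies between $x$ and $z$, then $D_i(x,y)\le D_i(x,z)$ and $D_i(y,z)\le D_i(x,z)$. Hence length is monotone under inclusion of intervals, and $B(q,r)$ is a box containing $q$. Moreover,
\begin{equation}\label{eq:box}
D(p,q)\le r\ \Longrightarrow\ p\in B(q,r)\ \Longrightarrow\ D(p,q)\le dr .
\end{equation}
\end{lemma}
\begin{proof}
In the identity $\breg(x,z)=\breg(x,y)+\breg(y,z)+(x-y)(\phi'(y)-\phi'(z))$, every term is nonnegative. The same is true with $x$ and $z$ exchanged. This gives the first claim for all three distances, and the rest follows from the definitions.
\end{proof}

Next we relate $\kappa$ to the parameters in the literature. The calculations are in Appendix~\ref{app}.

\begin{lemma}\label{lem:kappa}
Inequality~\eqref{eq:kappa} holds with the following constants.
\begin{enumerate}
\item[(i)] $1+\mu^2$, if $\sqrt D$ is $\mu$-defective, that is, $|\sqrt{D(x,z)}-\sqrt{D(y,z)}|\le\mu\sqrt{D(x,y)}$ on $M$.
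\item[(ii)] $2c_0^2$, if $\sup\phi_i''\le c_0^2\inf\phi_i''$ for every $i$.
\item[(iii)] $10+8\ln(1/\beta)$, for the KL-divergence on $[\beta,1]^d$.
\item[(iv)] $\tau^22^{\tau+1}$, if $\breg(x,y)\le\tau\breg(y,x)$ on $M$. This includes all decomposable $\tau$-admissible divergences.
\end{enumerate}
\end{lemma}

The next lemma is the source of the logarithmic dependence on $\kappa$. Its partition does not depend on the query.

\begin{lemma}\label{lem:whitney}
Let $\kappa<\infty$. An interval $[u,v]\subseteq M_i$ of length at most $\rho$ can be cut into at most $4h$ closed pieces so that, for every $z\in M_i$ and all $x,y$ in the same piece,
\[
D_i(x,z)\le4\,(D_i(y,z)+\rho).
\]
\end{lemma}
\begin{proof}
Assume $u<v$. Let $f_1(x)=\breg(x,z)$, $f_2(x)=\breg(z,x)$ and $f(x)=D_i(x,z)$. Then $f$ is the average of the $f_j$ over $j\in J$, where $J$ is $\{1\}$, $\{2\}$ or $\{1,2\}$. In particular $f_j\le2f$ for $j\in J$. The maps
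\[
t_1(x)=\frac{x-u}{v-u},\qquad t_2(x)=\frac{\phi'(x)-\phi'(u)}{\phi'(v)-\phi'(u)}
\]
are increasing bijections from $[u,v]$ to $[0,1]$. Each $f_j$ is a convex function of $t_j$, and changing $z$ adds an affine function of $t_j$ to it. For $j=1$ this is clear. For $j=2$ it follows from
\[
f_2(x)=\phi(z)-z\phi'(x)+\max_{y\in M_i}\bigl(y\phi'(x)-\phi(y)\bigr).
\]
Consider the chord $\ell_j=(1-t_j)f_j(u)+t_jf_j(v)$. The difference $\ell_j-f_j$ is nonnegative and does not depend on $z$. We may therefore bound it by taking $z=u$ or $z=v$ and using $f_j\ge0$. This gives, on $[u,v]$,
\[
0\le\ell_j-f_j\le\min\{\breg(u,v),\breg(v,u)\}\le\rho .
\]

Cut wherever $t_1$ or $t_2$ equals $2^{-l}$ or $1-2^{-l}$ for some $1\le l\le h$. Let $x,y$ lie in one piece, and let $j\in J$. Suppose that $t_j\le1/2$ on this piece; the other case is the same with $u$ and $v$ exchanged. Then $1-t_j(x)\le2(1-t_j(y))$ and $t_j(x)\le2t_j(y)+1/\kappa$. Therefore
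\[
f_j(x)\le\ell_j(x)\le2\ell_j(y)+f_j(v)/\kappa\le2(f_j(y)+\rho)+2f(v)/\kappa .
\]
By~\eqref{eq:kappa} and monotonicity, $f(v)/\kappa\le f(y)+\rho$. Averaging over $j\in J$ proves the lemma.
\end{proof}

Our last property is that $D$ becomes affine after lifting. We combine it with the following result.

\begin{lemma}[{\cite[Lemma 2.1]{aafm}}]\label{lem:avr}
Consider finitely many concave functions on the unit ball of $\reals^e$, with values in $[0,1]$ and gradients of norm at most $1$. There is a structure of size $O(\eta^{-e/2})$ that, given a point of the ball, identifies in $O(\log(1/\eta))$ time a function whose value there is within an additive $\eta$ of the minimum.
\end{lemma}

\begin{lemma}\label{lem:summary}
Every nonempty $S\subseteq P$ has a \emph{summary}: a structure of size $O(k)$ that, given $q$, finds in $O(\log(1/\eps))$ time a site $p\in S$ with
\[
D(p,q)\le\opt(S)+\eta\max_{p'\in S}D(p',q).
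\]
\end{lemma}
\begin{proof}
For the three distances respectively, lift $p$ to the point $\hat p\in\reals^{e+1}$ given by
\[
(p,\ \phi(p)),\qquad(\nabla\phi(p),\ \langle p,\nabla\phi(p)\rangle-\phi(p)),\qquad(p,\ \nabla\phi(p),\ \langle p,\nabla\phi(p)\rangle).
\]
For fixed $q$, the value $D(p,q)$ is an affine function of $\hat p$. Choose $a_0,\dots,a_j\in S$ whose lifts span a simplex of largest volume in the affine hull of the lifted set. By Cramer's rule, each $p\in S$ has $\hat p=\hat a_0+\sum_l\theta_l(p)(\hat a_l-\hat a_0)$ with $|\theta_l(p)|\le1$. Thus
\[
D(p,q)=D(a_0,q)+\langle\theta(p),v\rangle,\qquad v_l=D(a_l,q)-D(a_0,q),
\]
where both vectors are padded with zeros to length $e+1$. Note that $\|v\|_\infty\le\max_{p'\in S}D(p',q)$.

If $v=0$, return $a_0$. Otherwise $v/\|v\|_\infty$ lies on a facet of $[-1,1]^{e+1}$. On each facet the functions $\langle\theta(p),\cdot\rangle$ are affine in $e$ variables, with coefficients in $[-1,1]$. After scaling and shifting by constants, Lemma~\ref{lem:avr} minimizes over them with additive error $\eta$. We store one such structure per facet. The error in $D$ is at most $\eta\|v\|_\infty$.
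\end{proof}

\section{Packing and Covering Bounds}\label{sec:cover}

This section builds our substitute for a quadtree. It is used in Section~\ref{sec:log}, and is not needed for the case $N=n$.

\subsection{Covering in one dimension}

Let $X_i$ be the set of $i$-th coordinates of the sites. A \emph{gap} is an interval between consecutive elements of $X_i$. Given positive weights on the gaps, the \emph{bottleneck distance} of $x,y\in X_i$ is the largest weight of a gap between them, or $0$ if $x=y$. It is an ultrametric. We show that three such ultrametrics together capture the lengths of all intervals. We need the following lemma, whose proof we recall because it is also a linear-time algorithm.

\begin{lemma}[{Asinowski et al.~\cite[Theorem 3.1]{color}}]\label{lem:color}
Suppose that points are inserted on a line one at a time. They can be $3$-colored so that, at every time, any seven consecutive points among those present include all three colors.
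\end{lemma}
\begin{proof}
Maintain a partial coloring with the stated property, in which any two points of equal color have at least two points between them. An insertion may create a maximal run of seven points that misses a color. Each other color occurs at most once among the middle three points, so one of these is uncolored. Give it the missing color, which preserves the spacing condition. Do this for each color in turn. Points still uncolored after the last insertion are colored arbitrarily.
\end{proof}

\begin{lemma}\label{lem:weights}
On each axis there are three bottleneck distances $\delta_i^1,\delta_i^2,\delta_i^3$ such that, for all $x<y$ in $X_i$:
\begin{enumerate}
\item[(i)] for some $j$, we have $\delta_i^j(x,y)\le\Delta_i(x,y)$;
\item[(ii)] for every $j$, we can cut $[x,y]$ into at most $13$ intervals, each of length at most $2\delta_i^j(x,y)$.
\end{enumerate}
Moreover, any two distinct weights, on any axes, differ by a factor of at least $2$.
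\end{lemma}
\begin{proof}
Start with each element of $X_i$ as a \emph{block}. Repeatedly merge the two adjacent blocks whose union spans the interval of least length. The merge deletes the gap between them, and we call this least length the \emph{cost} of that gap. By monotonicity, successive costs never decrease. Call a gap \emph{alive at $r$} if its cost exceeds $r$. The gaps alive at $r$ separate the blocks present at one moment of the process. At that moment each block spans length at most $r$, and any two adjacent blocks together span length more than $r$.

Color the gaps by Lemma~\ref{lem:color}, inserting them in reverse order of deletion. In the $j$-th weighting, a gap of color $j$ weighs its cost, and every other gap weighs its own length.

For (i), let $r=\Delta_i(x,y)$. At most two gaps in $[x,y]$ are alive at $r$, since three would enclose two adjacent blocks spanning length at most $r$. Pick a color $j$ that these gaps do not use. Every gap of color $j$ in $[x,y]$ has cost at most $r$, and every gap in $[x,y]$ has length at most $r$. So $\delta_i^j(x,y)\le r$.

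For (ii), let $r=\delta_i^j(x,y)$. No gap of color $j$ in $[x,y]$ is alive at $r$. So at most six gaps in $[x,y]$ are alive at $r$, and each has length equal to its weight, which is at most $r$. The rest of $[x,y]$ consists of at most seven intervals, each within the span of a block. These also have length at most $r$.

Finally we round all the weights together. Take the smallest unrounded weight $\omega$, round all weights in $[\omega,2\omega)$ down to $\omega$, and repeat. This preserves (i), and introduces the factor $2$ in (ii).
\end{proof}

\subsection{Clusters in higher dimensions}

Choose one of the three distances on each axis, call it $\delta_i$, and put $\delta(x,y)=\max_i\delta_i(x_i,y_i)$. This gives $3^d$ ultrametrics on $X=\prod_iX_i$. Fix one of them.

A \emph{cluster} is a set $P(a,r)=\{p\in P:\delta(a,p)\le r\}$ with $a\in P$ and $r\ge0$. Let $\rho(C)$ be the $\delta$-diameter of a cluster $C$. Under inclusion, the clusters form a tree with $n$ leaves and $O(n)$ nodes. The cluster $P(a,r)$ is the highest ancestor of the leaf $a$ with diameter at most $r$. Diameters increase strictly towards the root, and so by Lemma~\ref{lem:weights} they at least double at each step.

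\begin{lemma}\label{lem:order}
There is a total order on $X$ in which every $\delta$-ball is an interval. With $O(n)$ space, two points given by their coordinate ranks can be compared in $O(1)$ time.
\end{lemma}
\begin{proof}
Encode $x$ as a string. For each weight $\omega$ in decreasing order, and then for each $i=1,\dots,d$, write the number of gaps of weight at least $\omega$ to the left of $x_i$. Order the strings lexicographically. A $\delta$-ball consists of the points with a given prefix, so it is an interval. To compare distinct $x$ and $y$, find the first $i$ with $\delta_i(x_i,y_i)=\delta(x,y)$ and compare $x_i$ with $y_i$. This takes $d$ range-maximum queries, which need linear space and constant time~\cite{rmq}.
\end{proof}

\begin{lemma}\label{lem:grid}
Let $\kappa<\infty$. Every cluster $C$ is covered by a \emph{grid}, whose cells are the products of at most $52h$ disjoint intervals per axis, with the following property. For every $q$ and every $r\ge\rho(C)$, a cell that meets $B(q,r)$ is contained in $B(q,12r)$.
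\end{lemma}
\begin{proof}
By Lemma~\ref{lem:weights}(ii), each side of the bounding box of $C$ splits into at most $13$ intervals of length at most $2\rho(C)$. Cut each of them by Lemma~\ref{lem:whitney}. If a piece contains a point of $I_i(q,r)$, then all its points $x$ have $D_i(x,q_i)\le4(r+2\rho(C))\le12r$. Assign each element of $X_i$ on this side to the leftmost piece containing it. Shrink each piece to the span of its elements, and drop empty pieces.
\end{proof}

We cannot afford to store a grid at every cluster, but a sparse set of clusters is enough.

\begin{lemma}\label{lem:mark}
For any integer $m\ge1$, we can partition $P$ into \emph{groups} of at most $m$ sites, and \emph{mark} fewer than $n/m$ clusters, so that every cluster $C$ is covered by at most two groups and at most one marked cluster $C'\subseteq C$.
\end{lemma}
\begin{proof}
Sort $P$ by Lemma~\ref{lem:order}, and cut it into consecutive groups $G_1,G_2,\dots$ of $m$ sites, the last possibly smaller. Let $g_j$ be the first site of $G_j$. Mark the lowest common ancestor of each pair $g_j,g_{j+1}$.

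Clusters are intervals of the order. If $C$ contains at most one $g_j$, it lies within two groups. Otherwise it contains exactly $g_j,\dots,g_l$ for some $j<l$. Let $C'$ be their lowest common ancestor. Two consecutive ones lie in different children of $C'$, so $C'$ is marked. Also $C'\subseteq C\subseteq G_{j-1}\cup C'\cup G_l$, where $G_0=\emptyset$.
\end{proof}

We call these at most three sets the \emph{cover} of $C$, and store pointers to them at $C$.

\section{Computing a rough approximation}\label{sec:rough}

An \emph{emptiness query} on $S\subseteq P$ returns a site of $S\cap B(q,r)$, or reports that there is none.

\begin{lemma}\label{lem:empty}
On a set of $m=O(N^d)$ sites, emptiness queries can be answered in $O(Q/\log N)$ time with $O(m\Lambda)$ space.
\end{lemma}
\begin{proof}
We can test in $O(1)$ time whether a coordinate is left of, inside, or right of $I_i(q,r)$. So $2d$ binary searches replace $B(q,r)$ by an explicit box containing the same sites. In part (a), use a range tree with fractional cascading, which has space $O(m\log^{d-1}m)$ and query time $O(\log^{d-1}m)$~\cite[Chapter 5]{bcko}. In part (b), use the structure of Bentley and Maurer~\cite{bm}, which has space $O(m)$ and query time $O(m^{\gamma'})$ for any fixed $\gamma'>0$. We take $\gamma'=\gamma/(2d)$.
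\end{proof}

\begin{lemma}\label{lem:rough}
Let $N=n$. With $O(n\Lambda)$ space, we can find in $O(Q)$ time a number $R$ with $r^*\le R\le dr^*$.
\end{lemma}
\begin{proof}
Let $r_\infty=\min_{p\in P}\max_iD_i(p_i,q_i)$. This is the least $r$ for which $B(q,r)$ contains a site, and $r_\infty\le r^*\le dr_\infty$ by~\eqref{eq:box}. It is one of the values $D_i(x,q_i)$ with $x\in X_i$. By monotonicity these values form $2d$ sorted lists, one for each side of each $q_i$, and any entry can be computed in $O(1)$ time. A binary search in each list finds $r_\infty$ with $O(\log n)$ emptiness queries on $P$. Return $R=dr_\infty$.
\end{proof}

\section{Computing a $1+\eps$ approximation}\label{sec:fine}

A \emph{probe} of $S\subseteq P$ receives $q$ and a radius $R$, and returns at most one site of $S$. If $\opt(S)\le R$, it must return a site $p$ with
\begin{equation}\label{eq:probe}
D(p,q)\le\opt(S)+12d\eta R .
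\end{equation}
By the choice of $\eta$, a probe returns a $(1+\eps)$-ANN whenever $p^*\in S$ and $r^*\le R\le24dr^*$.

\begin{lemma}\label{lem:probe}
A set $S$ of $m\le bN^d$ sites can be probed in $O(QT)$ time with $O(sm\Lambda)$ space.
\end{lemma}
\begin{proof}
We use a range tree with fan-out $F$ and height at most $H$. In part (a) take $F=2$ and $H=\lceil d\log N\rceil$. In part (b) take $F=\lceil N^{\gamma/d}\rceil$ and $H=\lceil d^2/\gamma\rceil$. In both parts $F^H\ge N^d$, $H^{d-1}=O(\Lambda)$ and $(FH)^d=O(Q)$.

\emph{Structure.} To build a level-$i$ tree on a set $A$, sort $A$ by coordinate $i$ and cut it into buckets of $b$ sites, the last possibly smaller. These are the leaves of a tree of height at most $H$ whose internal nodes have between $2$ and $F$ children. Each node records the range of $i$-th coordinates of its sites. An internal node also stores a level-$(i+1)$ tree on its sites if $i<d$, and their summary if $i=d$. We start with a level-$1$ tree on $S$.

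The sets underlying the level-$i$ trees have total size at most $mH^{i-1}$. A tree on $A$ has fewer than $|A|/b$ internal nodes. The space is therefore $O(mH^{d-1}(1+k/b))=O(sm\Lambda)$.

\emph{Query handling.} At a node of a level-$i$ tree, we stop if its range misses $I_i(q,R)$. Otherwise, if the node is a leaf, we evaluate all its sites. If it is internal and its range lies in $I_i(q,R)$, we enter its next-level tree or query its summary. In the remaining case we visit its children. We return the best site seen.

At most two nodes at each depth of a tree fall into the last case. So we visit $O(FH)$ nodes per tree and $O((FH)^d)$ nodes in all, each at cost $O(T)$.

Suppose $\opt(S)\le R$. Then a best site of $S$ lies in $B(q,R)$. Either it is evaluated, or it belongs to a subset of $B(q,R)$ whose summary is queried. On that subset $D(\cdot,q)\le dR$ by~\eqref{eq:box}, so the error in Lemma~\ref{lem:summary} is at most $d\eta R$.
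\end{proof}

When $N=n$, we compute $R$ by Lemma~\ref{lem:rough} and probe $P$. This proves Theorem~\ref{thm:main} for $N=n$, with no use of~\eqref{eq:kappa}.

\section{Logarithmic bounds, with a bound on $\kappa$}\label{sec:log}

Now assume $N=h<n$. We store the order and the cluster tree of each of the $3^d$ ultrametrics. Each tree gets a level-ancestor structure, which has linear size and constant query time~\cite{la}. Given a site $a$ and a radius $r$, binary search on the ancestors of $a$ then finds $P(a,r)$ in $O(\log n)$ time. An \emph{anchor} is a site together with one of the ultrametrics.

\begin{lemma}\label{lem:anchor}
In $O(\log n)$ time we can find $O(1)$ anchors, one of which, $a$, satisfies
\[
\delta(a,p^*)\le r^*\qquad\text{and}\qquad D(a,q)\le d(3\kappa)^{13}r^* .
\]
\end{lemma}
\begin{proof}
Predecessors and successors in this proof allow equality. Consider the at most $2^d$ points $z\in X$ in which each $z_i$ is the predecessor or successor of $q_i$ in $X_i$. For each $z$ and each ultrametric, take as anchors the predecessor and successor of $z$ among the sites, in the order of Lemma~\ref{lem:order}.

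For one of these points $z$, every $z_i$ lies between $q_i$ and $p_i^*$. Then $\Delta_i(z_i,p_i^*)\le D_i(p_i^*,q_i)\le r^*$. By Lemma~\ref{lem:weights}(i), one of the ultrametrics has $\delta(z,p^*)\le r^*$. The $\delta$-ball of radius $r^*$ about $p^*$ is an interval of the order containing $z$ and the site $p^*$. It therefore contains one of the two anchors of $z$, which we take as $a$.

By Lemma~\ref{lem:weights}(ii), we can walk from $p_i^*$ to $a_i$ in at most $13$ steps of length at most $2r^*$. By~\eqref{eq:kappa}, a step turns a bound $w\ge r^*$ on $D_i(\cdot,q_i)$ into the bound $\kappa(w+2r^*)\le3\kappa w$. Hence $D_i(a_i,q_i)\le(3\kappa)^{13}r^*$ for each $i$.
\end{proof}

This approximation is very crude, but it leaves only $O(h)$ scales to search.

\begin{lemma}\label{lem:rough2}
With $O(n\Lambda)$ space and $O(\log n+Q)$ time, we can find either an exact nearest neighbor or a number $R$ with $r^*\le R\le24dr^*$.
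\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:mark} to each tree with $m=h^d$. For each marked cluster, keep one representative site from each nonempty cell of its grid. Build an emptiness structure on each group, and on the representatives of each marked cluster. Each of these sets has $O(h^d)$ sites and their total size is $O(n)$, so the space is $O(n\Lambda)$.

To \emph{test} a radius $r$, we take the cover of $P(a,r)$ for every anchor $a$, and query its emptiness structures with $B(q,12r)$. The test succeeds if a site is found. Success implies $r^*\le12dr$ by~\eqref{eq:box}.

We claim that the test succeeds whenever $r\ge r^*$. For the anchor of Lemma~\ref{lem:anchor} we have $p^*\in P(a,r)$, and also $p^*\in B(q,r)$. If $p^*$ lies in a group of the cover, the claim is immediate. Otherwise it lies in the marked cluster $C'\subseteq P(a,r)$, which has $\rho(C')\le r$. By Lemma~\ref{lem:grid}, the representative of its cell lies in $B(q,12r)$.

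Let $U$ be the least value of $D(a,q)$ over the anchors. If $U=0$ we are done. Otherwise put $r_j=2^{-j}U$, and let $L=O(h)$ be the least integer with $2^L>12d^2(3\kappa)^{13}$. The powers of $2$ up to $2^L$ are tabulated in advance. The test succeeds at $r_0\ge r^*$. It fails at $r_L$, since $12dr_L<r^*$ by Lemma~\ref{lem:anchor}. Binary search with $O(\log h)$ tests finds $j$ such that $r_j$ succeeds and $r_{j+1}$ fails; this does not require the outcomes to be monotone. Then $r_j/2<r^*\le12dr_j$, and we return $R=12dr_j$.

For the time bound, we find $P(a,r_L)$ once for each anchor, in $O(\log n)$ time. Since diameters double, every $P(a,r_j)$ is at most $L$ steps above it, and can be found in $O(\log h)$ time. Each test thus takes $O(\log h+Q/\log h)$ time, and all the tests take $O(Q)$.
\end{proof}

\begin{lemma}\label{lem:gridprobe}
With $O(h^dk)$ space, a cluster $C$ can be probed at any radius $R\ge\rho(C)$ in $O(\log^dh\,\log(1/\eps))$ time.
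\end{lemma}
\begin{proof}
On each axis, build a balanced binary tree over the intervals of the grid of $C$. A $d$-tuple of nodes, one from each tree, defines a union of cells. In a table indexed by the $O(h^d)$ tuples, store the summary of the sites of $C$ in that union, if there are any.

The intervals that meet $I_i(q,R)$ are consecutive, so binary search expresses them as $O(\log h)$ nodes. Hence $O(\log^dh)$ tuples account for exactly the cells that meet $B(q,R)$. We query their summaries and return the best answer. If $\opt(C)\le R$, these cells contain a best site of $C$. By Lemma~\ref{lem:grid} they lie in $B(q,12R)$, where $D(\cdot,q)\le12dR$. Lemma~\ref{lem:summary} now gives~\eqref{eq:probe}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $N=h$]
Apply Lemma~\ref{lem:mark} to each tree a second time, with $m=bh^d$. Equip the groups with Lemma~\ref{lem:probe} and the marked clusters with Lemma~\ref{lem:gridprobe}. The space is
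\[
O(sn\Lambda)+O\Bigl(\frac{n}{bh^d}\cdot h^dk\Bigr)=O(sn\Lambda).
\]
Given $q$, compute $R$ by Lemma~\ref{lem:rough2}. For every anchor $a$, probe at radius $R$ each set in the new cover of $P(a,R)$, and return the best answer. A marked cluster in such a cover has diameter at most $R$, as required. One of the probed sets contains $p^*$, so the answer is a $(1+\eps)$-ANN by~\eqref{eq:probe}. There are $O(1)$ probes, and the total time is $O(\log n+QT)$.
\end{proof}

\section{The General Case: Other Distances and Limits}

\subsection{Monotone distances}

The first algorithm of~\cite{amv} also applies to decomposable distances that are not Bregman divergences, provided that they are $\mu$-defective and satisfy a reverse triangle inequality. For sums of monotone terms, and hence for fixed positive powers of such sums, both conditions can be dropped.

\begin{lemma}
Let $D(p,q)=\sum_iD_i(p_i,q_i)$, where each $D_i(x,y)$ takes unit time to evaluate, vanishes at $x=y$, and does not decrease as $x$ moves away from $y$. With $O(n\log^{d-1}n)$ space, a $(1+\eps)$-ANN can be found in $O(\log^dn+\eps^{-d}\log^{d-1}n)$ time. Both $D$ and $\eps$ may be supplied with the query.
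\end{lemma}
\begin{proof}
Lemma~\ref{lem:rough} uses only these properties and a range tree. Compute its $R$. If $R=0$, then $B(q,0)$ contains an exact answer. Otherwise let $u=\eps R/d^2$. For each tuple $(j_1,\dots,j_d)\in\{0,\dots,\lceil d^2/\eps\rceil\}^d$, ask for a site in $\prod_iI_i(q,j_iu)$, and return the best site found. For $j_i=\lceil D_i(p_i^*,q_i)/u\rceil$ the box contains $p^*$, and all its sites have distance at most $r^*+du\le(1+\eps)r^*$.
\end{proof}

\subsection{Two reductions}

We now give evidence that neither range searching nor decomposability is an artifact of our method. These are reductions, not unconditional lower bounds. Fix any approximation factor $c\ge1$.

\begin{lemma}\label{lem:dom}
Given $n$ points $x\in\{1,\dots,n\}^d$, consider the dominance query that asks whether some $x$ satisfies $x\le y$ in every coordinate, for $y\in\{1,\dots,n\}^d$. It reduces to one $c$-ANN query for the Itakura-Saito divergence, on a domain with $\log\log\kappa=O(\log n)$.
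\end{lemma}
\begin{proof}
Here $\phi_i(x)=-\ln x$. Put $t=(4cdn)^2$, $p_i=t^{x_i}$ and $q_i=t^{y_i}$. The $i$-th term of $\breg(p,q)$ is $t^j-j\ln t-1$, where $j=x_i-y_i$. If $x\le y$, the sum is at most $dn\ln t\le dn\sqrt t=t/(4c)$. Otherwise it is at least $t-\ln t-1\ge t/2$. So a $c$-ANN is dominated by $y$ exactly when some point is. On $[t,t^n]^d$, Lemma~\ref{lem:kappa}(ii) allows $\kappa=2t^{2n}$.
\end{proof}

With $n\log^{O(1)}n$ space, the best query time we know of for dominance is about $\log^{d-3}n$ for $d\ge4$~\cite{nekrich}. Replacing $\log^dN$ by $\log^{o(d)}N$ in Theorem~\ref{thm:main}(a) would improve on this for all large $d$.

\begin{lemma}\label{lem:hop}
Given $n$ nonzero vectors $x\in\mathbb Z^3$, consider the query that asks whether one of them is orthogonal to a nonzero $y\in\mathbb Z^3$, where all squared norms are at most $W$. It reduces to one $c$-ANN query for the log-det divergence on $3\times3$ positive definite matrices of condition number $O(W^3)$.
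\end{lemma}
\begin{proof}
The divergence is $\operatorname{tr}(AB^{-1})-\ln\det(AB^{-1})-3$. Put $t=\max\{2W,4c\}$ and $A_x=t\,xx^\top+t^{-1}I$. Use the sites $A_x$ and the query $A_y^{-1}$. Then
\[
\operatorname{tr}(A_xA_y)=t^2\langle x,y\rangle^2+\|x\|^2+\|y\|^2+3t^{-2},\qquad \det A_x=\|x\|^2/t+t^{-3}\in[1/t,1].
\]
If $\langle x,y\rangle=0$, the divergence is at most $2W+2\ln t\le3t$. Otherwise it is at least $t^2-1>3ct$.
\end{proof}

Suppose that this one non-decomposable divergence had polylogarithmic query time after near-linear preprocessing. Then Hopcroft's point-line incidence problem, on integers of polynomial size, could be solved in near-linear time. The known algorithms take about $n^{4/3}$ time~\cite{cz}.

\section{Preprocessing}

Lemma~\ref{lem:avr} is stated in~\cite{aafm} without a construction time. A small change gives near-linear preprocessing. For $s=1$ it leaves our bounds as they are.

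\begin{lemma}
Replace $\log(1/\eps)$ by $\log^2(1/\eps)$ in the definition of $T$. Then the structures of Theorem~\ref{thm:main} can be built in $O(sn\eps^{-\alpha}\log^dn)$ time, for any fixed $\alpha>0$.
\end{lemma}
\begin{proof}
For $m$ points in $\reals^{e+1}$, the following two objects have size $O(k)$ and can be built in $O((m+k)\eps^{-\alpha})$ time. The first is a \emph{kernel}, a subset that retains a $1-\eta/2$ fraction of the width in every direction~\cite[Theorem 1.1]{afm-kernel}. The second is a structure that, given a direction, returns in $O(\log^2(1/\eps))$ time two points realizing that fraction of the width~\cite[Lemma 5]{afm-width}. Built on the lifted sites, the second serves as a summary with error $\eta/2$, since we can return the better of its two points.

In Lemma~\ref{lem:probe} there are at most $mH^{d-1}/b$ summaries, on sets of total size at most $mH^d$. So these range trees are built within the stated time, as are the emptiness structures. The weights take $O(n\log n)$ time with a priority queue. So do the orders. Each cluster tree is the Cartesian tree of the $\delta$-distances between consecutive sites, with ties merged, and its covers come from lowest-common-ancestor queries. A grid takes $O(h\log n)$ time: range-maximum queries on costs locate the $13$ intervals, and binary searches in $X_i$ locate the pieces.

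It remains to fill the grids without scanning every marked cluster. A $\delta$-ball is a product of intervals, so each set that we need is the intersection of $P$ with a known box. A temporary range tree on $P$ supplies each of the $O(n)$ representatives in $O(\log^{d-1}n)$ time. For the $O(n/b)$ summaries, build a temporary copy of the tree of Lemma~\ref{lem:probe} on all of $P$, with fan-out $2$, height $O(\log n)$, buckets of size $\lceil k\rceil$, and kernels in place of summaries. From any box it extracts $O(k\log^dn)$ of the sites in the box, and for every $q$ one of them meets the guarantee of Lemma~\ref{lem:summary} with error $\eta/2$. We build the summary on these sites, for a total error of $\eta$. This takes $O((n/b)\,k\eps^{-\alpha}\log^dn)$ time in all.
\end{proof}

\section{Further work}

Lemma~\ref{lem:dom} leaves a few logarithmic factors between Bregman search and dominance search, and it would be interesting to know whether the two have exactly the same complexity. We do not know whether the symmetrized divergence admits the exponent $d/2$. Our structures are also static, and their constants are exponential in $d$. A version that supports updates, or one that competes with kd-trees in practice, would be useful.

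\appendix
\section{Proofs from Section~\ref{sec:prop}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
Each hypothesis passes to a single axis, by considering points that agree in all other coordinates.

(i) The left side of the hypothesis is symmetric in $x$ and $y$. So $\sqrt{D(x,z)}\le\sqrt{D(y,z)}+\mu\sqrt{\Delta(x,y)}$, and the Cauchy-Schwarz inequality gives the claim.

(ii) Suppose that some function $g$ and constant $A$ satisfy
\[
(g(x)-g(y))^2\le\breg(x,y)\le A\,(g(x)-g(y))^2
\]
for all $x,y$. Then $D$ and $\Delta$ satisfy the same bounds, and $(u+v)^2\le2u^2+2v^2$ gives~\eqref{eq:kappa} with constant $2A$. By Taylor's theorem we may take $g(x)=x\sqrt{\inf\phi''/2}$ and $A=c_0^2$.

(iii) Use the same observation with $g(x)=\sqrt x$. For $u=\sqrt{x/y}\ne1$,
\[
\frac{\breg(x,y)}{(\sqrt x-\sqrt y)^2}=\frac{2u^2\ln u-u^2+1}{(u-1)^2}.
\]
Since $1-1/u\le\ln u\le u-1$, this ratio lies between $1$ and $2u+1$. So it is at most $5$ for $u\le2$. For $u>2$ it is at most $8\ln u\le4\ln(1/\beta)$. Take $A=5+4\ln(1/\beta)$.

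(iv) For $u\ne v$, let $x_t=u+t(v-u)$ and $g(t)=\breg(x_t,u)$. Then
\[
tg'(t)=\breg(x_t,u)+\breg(u,x_t)\le(1+\tau)g(t),
\]
and integration gives $g(1)\le2^{1+\tau}g(1/2)$. Let $w$ be the midpoint of $x$ and $z$. We apply this bound from either endpoint, and note that on any interval the two directed divergences, $D$ and $\Delta$ are all within a factor $\tau$ of each other. This gives
\[
D(x,z)\le\tau^22^{1+\tau}\min\{\Delta(x,w),\Delta(w,z)\}.
\]
The point $w$ lies between $x$ and $y$, or between $y$ and $z$. By monotonicity the minimum is at most $\Delta(x,y)+D(y,z)$.

Finally, $\tau$-admissibility~\cite{aafm} includes the condition $\|\nabla\phi(x)-\nabla\phi(y)\|\,\|x-y\|\le\tau\breg(x,y)$. By Cauchy-Schwarz the left side is at least $\breg(x,y)+\breg(y,x)$, so $\breg(y,x)\le\tau\breg(x,y)$.
\end{proof}

\end{document}
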